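# One Empty Symbol Suffices: Recurrent Neural Language Models Simulate Every Probabilistic Turing Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which probabilistic Turing machines can be simulated by a rational-weight recurrent neural language model that may emit an empty symbol (an εRLM). Nowak et al. (2023) gave a simulation of Σ-deterministic machines, whose emitted symbols identify their transitions, and asked whether a single empty symbol suffices for all machines. We show that it does. One network, with weights depending only on the alphabet, reproduces the output distribution of any probabilistic Turing machine from a suitable initial state. We then characterize when a simulation can also match computation paths one to one, as theirs does. This is possible exactly when the machine runs forever with positive probability or can itself be matched path by path with a Σ-deterministic machine. The necessity of this condition follows from the finiteness theorem for unit equations. Our path-preserving simulation has an exponential slowdown, which we show is unavoidable.

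## 1 Introduction

A **language model** (LM) assigns probabilities to strings, and an architecture is as expressive as the set of assignments it can realize. Siegelmann and Sontag (1992) showed that recurrent neural networks (RNNs) with rational weights can run any deterministic Turing machine. A probabilistic machine poses a further difficulty. The hidden state of an RNN is a function of the symbols sampled so far, so the network can only remember a random choice that it has emitted. We ask how much this restriction costs.

Nowak et al. (2023) study RNN LMs that may emit an empty symbol ε, which is deleted from the output. Their main theorem gives a strongly equivalent εRLM, meaning one that matches paths one to one, for every *Σ-deterministic* probabilistic two-stack automaton. Such a machine cannot toss a coin and silently continue on both outcomes. They also show that every εRLM defines the LM of some probabilistic Turing machine. The converse, with only one kind of empty symbol, is the last open question of their §5.

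Later work handles non-determinism by changing the model. Nowak et al. (2024) simulate all probabilistic Turing machines with chain-of-thought LMs, which write their random choices in an enlarged alphabet that a transducer later removes. Svete et al. (2024) simulate non-deterministic probabilistic *finite-state* automata by adding an $\ell_1$-normalization to the output layer.

We keep the model of Nowak et al. (2023): saturated sigmoid activations, rational weights, a linear output layer followed by sparsemax, and one empty symbol. We prove two main results.

1. **Every probabilistic Turing machine has an εRLM with the same output distribution** (Theorem 3.2). This answers the open question, and it covers LMs that no Σ-deterministic machine defines.
2. **A machine has a strongly equivalent εRLM if and only if it is non-tight or strongly equivalent to a Σ-deterministic machine** (Theorem 4.1). Here *tight* means halting with probability one.

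Table 1 is a roadmap. Section 5 treats running time.

| Does the machine have a… | Tight machine | Non-tight machine |
|---|---|---|
| weakly equivalent Σ-deterministic machine? | always (Prop. 3.5) | not always (Prop. 3.5) |
| weakly equivalent εRLM? | always (Thm. 3.2) | always (Thm. 3.2) |
| strongly equivalent εRLM? | iff strongly equivalent to a Σ-deterministic machine (Thm. 4.1) | always (Thm. 4.1) |

*Table 1: Roadmap. Weak equivalence matches string probabilities, and strong equivalence matches individual paths.*

## 2 Preliminaries

This section fixes the models and introduces a convenient way to program an εRLM.

### 2.1 Recurrent Neural Language Models

Let $\Sigma$ be a finite non-empty alphabet. Put $\overline\Sigma=\Sigma\cup\{\mathrm{EOS}\}$ and $\overline\Sigma_\varepsilon=\overline\Sigma\cup\{\varepsilon\}$. An LM is a function $p\colon\Sigma^*\to[0,1]$ with $\sum_y p(y)\le1$. It is **tight** if the sum is $1$.

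**Definition 2.1.** An **εRLM** has rational parameters $\mathbf U,\mathbf V,\mathbf b,\mathbf E,\mathbf h_0$ and a rational symbol embedding $\mathbf r$. At time $t=0,1,\dots$ it draws a symbol $z_t\in\overline\Sigma_\varepsilon$ from the distribution $\pi(\mathbf E\mathbf h_t)$. It halts if $z_t=\mathrm{EOS}$, and otherwise sets
$$\mathbf h_{t+1}=f(\mathbf U\mathbf h_t+\mathbf V\mathbf r(z_t)+\mathbf b),\qquad f(x)=\min(1,\max(0,x)).$$

Unless stated otherwise, $\pi$ is **sparsemax**, as in the formal version of the theorem of Nowak et al. (2023, App. E). This is the Euclidean projection onto the probability simplex. If $S$ is the support of $\pi(\mathbf x)$, then (Martins and Astudillo, 2016)
$$\pi(\mathbf x)_z=x_z-\frac{\sum_{z'\in S}x_{z'}-1}{|S|}\qquad(z\in S).\tag{1}$$

A **history** is a finite sequence of draws that has positive probability. A **halting path** is a history ending in EOS. Its **weight** is its probability, and its **yield** is the string left after deleting ε and EOS. The LM of the network gives $y$ the total weight of the halting paths with yield $y$.

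### 2.2 Turing Machines

A **machine** is a rationally weighted probabilistic Turing machine with an initially blank work tape and an append-only output tape. For each non-final state and scanned symbol, it has finitely many transitions, whose positive rational weights sum to $1$. Each transition outputs a symbol of $\Sigma$ or nothing. A halting path leads from the initial configuration to the final state. Its weight is the product of its transition weights, and its yield is its output. These paths define an LM as above.

**Definition 2.2** (Nowak et al., 2023). Two models are **weakly equivalent** if they define the same LM. They are **strongly equivalent** if some bijection between their halting paths preserves weights and yields.

Machines and probabilistic two-stack automata are strongly equivalent classes (Nowak et al., 2023, §3.1), so we work with machines only.

By inserting transitions of weight $1$, we may assume that the initial state is not final and that transitions into the final state output nothing. We give those transitions the **label** EOS. Every other transition is labeled by its output symbol, or by ε if it has none.

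**Definition 2.3.** A machine is **Σ-deterministic** if it has at most one transition for each state, scanned symbol and label in $\overline\Sigma_\varepsilon$.

Under this convention, stopping and silently continuing have different labels, as they do in an εRLM. Identifying the two labels would only make the class smaller.

For either kind of model and $u\in\Sigma^*\cup\Sigma^*\mathrm{EOS}$, the **prefix probability** $\vec p(u)$ is the probability that the labels of a run, with ε deleted, begin with $u$. Runs that never halt count towards it. Note that $p(y)=\vec p(y\,\mathrm{EOS})$.

### 2.3 Controllers

**Definition 2.4.** A **controller** has finitely many states, binary stacks and registers. The registers hold values in $[0,1]$ and start at $0$. Its **situation** consists of its state, the top of each stack ($0$, $1$ or empty), and the previously drawn symbol (initially ε). Each situation $s$ determines:

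- a rational affine map $\ell_s$, such that the next symbol is drawn from $\pi(\ell_s(\mathbf x))$, where $\mathbf x$ holds the current register values;
- the next state, and a push, a pop or no operation on each stack;
- for each register, a rational affine update that maps $[0,1]$ into itself.

The controller halts when it draws EOS.

**Lemma 2.5.** *Suppose $\pi$ is the identity on the simplex. Then every controller has a strongly equivalent εRLM that takes three steps per controller step. The initial stack contents affect only $\mathbf h_0$.*

The proof, in Appendix A, adds an output layer to the stack simulation of Siegelmann and Sontag (1992).

A controller can run any deterministic algorithm on its stacks with polynomial overhead, drawing ε with probability $1$ in the meantime. For a fixed integer $N\ge2$, let $\mathbb Z[1/N]$ be the ring of rationals whose denominators divide a power of $N$. The updates $x\mapsto0$, $x\mapsto1$ and $x\mapsto(x+d)/N$, for digits $0\le d<N$, load any element of $\mathbb Z[1/N]\cap[0,1]$ into a register. Hence **a controller can compute a distribution on $\overline\Sigma_\varepsilon$ with entries in $\mathbb Z[1/N]$, draw from it, and see the result**. We describe controllers at this level.

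For example, a controller can store the configuration of a Σ-deterministic machine, draw the next label, and apply the unique transition with that label. This recovers the theorem of Nowak et al. (2023) under Definition 2.3.

## 3 Weak Equivalence

In this section, we simulate an arbitrary machine by storing its random choices in the *time* at which the next symbol appears.

### 3.1 Sampling by Waiting

To **offer** $a\in\overline\Sigma$ with probability $q$ is to draw $a$ with probability $q$ and ε otherwise. The offer is **accepted** if $a$ is drawn. A controller that makes several offers of the same symbol knows which one was accepted.

Nowak et al. (2023, §4.2) already note that delays can restore non-determinism among transitions that emit symbols. We need to choose among infinitely many silent computations, with offer probabilities in a fixed ring $\mathbb Z[1/N]$. The next lemma does this by assigning probability mass in small increments, in the spirit of Zvonkin and Levin (1970).

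**Lemma 3.1.** *Let $\nu\colon\mathbb N\to\mathbb Q_{\ge0}$ be computable, with $\sum_i\nu(i)\le1$. From a program for $\nu$, one can compute items $i_k\in\mathbb N$ and numbers $q_k\in\{0,1,\frac12,\frac14,\dots\}$ with the following property. If the $k$-th offer is made with probability $q_k$, then the first accepted offer has item $i$ with probability exactly $\nu(i)$. Moreover, $q_k=0$ whenever $\nu(i_k)=0$.*

*Proof.* Let $i_1,i_2,\dots$ be a computable sequence containing every natural number infinitely often. Put $R_1=1$. At stage $k$, compute the deficit
$$d_k=\nu(i_k)-\sum_{j<k,\ i_j=i_k}R_jq_j .$$
Let $q_k$ be the largest element of $\{0,1,\frac12,\dots\}$ that is at most $d_k$, and put $R_{k+1}=R_k(1-q_k)$. Since $R_kq_k\le d_k$, all deficits are non-negative. The probability of first accepting item $i$ therefore satisfies
$$\hat\nu(i)=\sum_{k:\,i_k=i}R_kq_k\le\nu(i).$$

Suppose that $\hat\nu(i)=\nu(i)-\delta$ for some $i$ and some $\delta>0$. At each of the infinitely many stages with $i_k=i$, we have $d_k\ge\delta$ and hence $q_k\ge\delta/2$. Thus $R_k\to0$, and $\sum_j\hat\nu(j)=1-\lim_kR_k=1$. This contradicts $\sum_j\hat\nu(j)\le\sum_j\nu(j)-\delta<1$. ∎

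### 3.2 Simulating Arbitrary Machines

**Theorem 3.2.** *For every alphabet $\Sigma$, there are fixed parameters $\mathbf U,\mathbf V,\mathbf b,\mathbf E,\mathbf r$ with the following property. From any machine $\mathcal M$ over $\Sigma$, one can compute an initial state $\mathbf h_0$ for which the εRLM has the same prefix probabilities as $\mathcal M$. In particular, the two are weakly equivalent.*

*Proof.* Let $c$ be a full configuration of $\mathcal M$: its state, work tape and head position. A **segment** from $c$ is a finite path from $c$ whose last transition has a label in $\overline\Sigma$ and whose other transitions have label ε. We call that last label the label of the segment. No segment from $c$ is a proper prefix of another, so their weights sum to at most $1$.

Number the finite sequences of transitions. Let $\nu_c(i)$ be the weight of sequence $i$ if it is a segment from $c$, and $0$ otherwise. This function is computable from $\mathcal M$ and $c$.

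The controller stores a description of $\mathcal M$ and a configuration $c$, which at first is the initial one. It runs Lemma 3.1 on $\nu_c$. At each stage with $q_k>0$, it offers the label of segment $i_k$ with probability $q_k$. If EOS is accepted, the run ends. If another symbol is accepted, the controller applies the segment to $c$ and starts again from the new configuration.

Fix consecutive segments $\sigma_1,\dots,\sigma_n$ starting at the initial configuration. By Lemma 3.1 and induction on $n$, the probability that these are the first $n$ accepted segments is the product of their weights. This is also the probability that a run of $\mathcal M$ begins with $\sigma_1\cdots\sigma_n$. Summing over all sequences of segments whose labels spell $u$ shows that the two models agree on $\vec p(u)$.

The same controller, with $N=2$, works for every $\mathcal M$, because $\mathcal M$ enters only through the initial stack contents. Lemma 2.5 completes the proof. ∎

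Conversely, every εRLM has a weakly equivalent machine (Nowak et al., 2023, §3.3). Machines define exactly the **enumerable** LMs, those for which $p(y)$ is the limit of a non-decreasing rational sequence computable uniformly in $y$ (Icard, 2020, Thm. 3). We obtain the following.

**Corollary 3.3.** *The LMs of εRLMs are exactly the enumerable LMs.*

A universal monotone machine reading fair coins is a machine in our sense. Theorem 3.2 therefore also realizes Solomonoff's prior exactly, as the prefix probabilities of an εRLM. The empty symbol cannot be dropped from Corollary 3.3, since without it every string probability is rational.

### 3.3 Comparison with Σ-deterministic Machines

We now show that Theorem 3.2 cannot be obtained by first making the machine Σ-deterministic.

**Lemma 3.4.** *For every Σ-deterministic machine there is a rational $c\in(0,1)$ such that its $j$-th shortest halting path with empty yield, if there is one, has weight at most $c^{j-1}$.*

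*Proof.* There is a unique maximal path from the initial configuration whose labels are all ε. Each halting path with empty yield leaves it by an EOS transition, and at most one leaves at each step. Let $\theta\in(0,1)$ be a rational lower bound on the transition weights. At a step where such a path leaves, the probability of staying is at most $1-\theta$. Take $c=1-\theta$. ∎

**Proposition 3.5.** *Every tight machine is weakly equivalent to a Σ-deterministic machine. Some non-tight machine is not.*

*Proof.* Let $\mathcal M$ be tight. Its prefix probabilities can be approximated from below, and for each $n$ they sum to $1$ over the finite set $\Sigma^n\cup\Sigma^{<n}\mathrm{EOS}$. They are therefore uniformly computable reals.

Put $\theta=1/(|\overline\Sigma|+1)$. After emitting $u$, the new machine sets residuals $r_a=\vec p(ua)/\vec p(u)$ for $a\in\overline\Sigma$. It maintains $\sum_ar_a=(1-\theta)^k$ after $k$ declined offers. Some residual then strictly exceeds $\theta(1-\theta)^k$, and the machine finds such an $a$ by deterministic approximation. It offers $a$ with probability $\theta$ and subtracts $\theta(1-\theta)^k$ from $r_a$. The residuals stay non-negative and tend to $0$, so the next symbol has the correct distribution. The only random steps are offers, so this machine is Σ-deterministic.

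For the second claim, consider $p(\varepsilon)$ in a Σ-deterministic machine. If finitely many paths contribute to it, it is rational. Otherwise we can list those paths and bound the tail of their sum by Lemma 3.4. In both cases $p(\varepsilon)$ is a computable real.

Now let $H\subseteq\{1,2,\dots\}$ be the halting set. A machine can silently choose $n$ with probability $2^{-n}$ and halt if and only if $n\in H$. It has $p(\varepsilon)=\sum_{n\in H}2^{-n}$, which is not computable. ∎

## 4 Strong Equivalence

Theorem 3.2 may split one path of the machine into many paths of the network. In this section, we determine when splitting can be avoided.

**Theorem 4.1.** *A machine has a strongly equivalent εRLM if and only if it is non-tight or is strongly equivalent to a Σ-deterministic machine.*

Σ-deterministic machines were handled in §2.3. Proposition 4.4 covers non-tight machines, and Proposition 4.5 gives the converse. Both use the group $G_N$ of positive units of $\mathbb Z[1/N]$, which is generated by the primes dividing $N$. We always take $N$ divisible by $6$ and by the numerators and denominators of the machine's transition weights. Every path weight then lies in $G_N$.

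### 4.1 Non-tight Machines

To create a path of weight $w$ from a history of probability $R$, we want to make an offer with probability $w/R$. This is possible if $R$ is a unit, but the remaining mass $R-w$ usually is not one. A non-tight machine has mass to spare, so we can round the remainder down to a unit and send the difference into a run that never halts.

**Lemma 4.2.** *Every interval $I\subseteq[\eta,1]$ of length $\eta>0$ contains a number $2^i3^j$, where $i,j$ are integers with $|i|,|j|\le\eta^{-O(1)}$.*

*Proof.* We use the following case of Baker (1975, Thm. 3.1). There is a constant $C$ such that $|i\ln2+j\ln3|\ge B^{-C}$ for all integers $(i,j)\ne(0,0)$ and all $B\ge\max(2,|i|,|j|)$.

Dirichlet's approximation theorem gives integers $i,j=O(1/\eta)$ for which $\lambda=i\ln2+j\ln3$ lies in $(0,\eta)$. Since $\eta\le\frac12$, Baker's bound gives $\lambda\ge\eta^{O(1)}$. The interval $\ln I\subseteq[\ln\eta,0]$ has length at least $\eta$. It therefore contains an integer multiple $m\lambda$ with $|m|\le\ln(1/\eta)/\lambda$. Take $2^{mi}3^{mj}$. ∎

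For rational endpoints, exhaustive search finds such a number in time polynomial in $1/\eta$ and the size of the endpoints.

A **bin** consists of a capacity $R\in G_N\cap(0,1]$, a rational slack $\delta>0$, and a computable enumeration of distinct halting paths of total weight at most $R-\delta$. The enumeration may stall forever.

**Lemma 4.3.** *Suppose a controller is given a bin of capacity $R$ at a history of probability $R$. Suppose its output $u$ so far is a prefix of every yield in the bin, and that either $|\Sigma|\ge2$ or all these yields equal $u$. Then it can continue so that the halting paths extending this history correspond bijectively to the paths in the bin, with the same weights and yields.*

*Proof.* Let the $k$-th path have weight $w_k$ and yield $y_k$. The controller reaches stage $k$ by a single history, whose probability $R_k$ satisfies
$$R_k\in G_N,\qquad R_k\ge\sum_{j\ge k}w_j+\frac\delta k.\tag{2}$$
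This holds for $R_1=R$.

At stage $k$, the controller waits for the $k$-th path to be enumerated. Put $\eta_k=\delta/(k(k+1))$. By (2), we have $R_k-w_k-\eta_k\ge\delta/(k+1)\ge\eta_k$. Using Lemma 4.2, the controller finds
$$R_{k+1}\in G_N\cap[R_k-w_k-\eta_k,\;R_k-w_k].$$
This choice preserves (2).

Let $a$ be the symbol following $u$ in $y_k\mathrm{EOS}$. By hypothesis, there is some $b\in\Sigma\setminus\{a\}$. The controller draws
$$a\ \text{ with probability }\frac{w_k}{R_k},\qquad \varepsilon\ \text{ with probability }\frac{R_{k+1}}{R_k},\qquad b\ \text{ otherwise.}$$
All three probabilities are non-negative, and they lie in $\mathbb Z[1/N]$ because $R_k$ is a unit. After $a$, the controller emits the rest of $y_k\mathrm{EOS}$ with probability $1$. After $b$, it emits ε forever. After ε, it moves to stage $k+1$.

Stage $k$ thus contributes exactly one halting path, with weight $w_k$ and yield $y_k$. No other halting paths arise. ∎

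We say that the controller **serves** the bin.

**Proposition 4.4.** *Every non-tight machine has a strongly equivalent εRLM. The bijection can be chosen to send paths of length $n$ to paths of length $2^{O(n)}$.*

*Proof.* Suppose $|\Sigma|\ge2$. Fix a rational $\delta$ with $0<\delta\le1-\sum_yp(y)$. Put all halting paths, in order of length, into one bin of capacity $1$ and slack $\delta$. Serve this bin from the empty history and apply Lemma 2.5.

A path of length $n$ has index $k\le2^{O(n)}$ and is listed within $2^{O(n)}$ steps. For $j\le k$, the weight $w_j$ has $O(n)$ bits and $\eta_j\ge2^{-O(n)}$. By Lemma 4.2, each $R_{j+1}$ has $2^{O(n)}$ bits and is found in $2^{O(n)}$ steps. This gives the time bound.

If $|\Sigma|=1$, the spare symbol $b$ is available only when EOS is offered. Appendix B handles this case using many bins. ∎

### 4.2 Tight Machines

A tight machine has no mass to discard, and this forces the network to use only finitely many next-symbol distributions. We rely on the following result.

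**Unit equation theorem** (Evertse, 1984; van der Poorten and Schlickewei, 1982). *Let $G$ be a finitely generated subgroup of $\mathbb Q^\times$ and let $k\ge1$. The equation $x_1+\dots+x_k=1$ has only finitely many solutions in $G^k$ in which no non-empty subsum vanishes.*

**Proposition 4.5.** *If a tight machine $\mathcal M$ has a strongly equivalent εRLM $\mathcal R$, then $\mathcal M$ is strongly equivalent to a Σ-deterministic machine.*

*Proof.* Enlarge $N$ so that it is divisible by $|\overline\Sigma_\varepsilon|!$ and by the denominators of all parameters of $\mathcal R$. Since $f(x)\in\{0,x,1\}$, all hidden states have entries in $\mathbb Z[1/N]$. By (1), so do all next-symbol distributions.

Let $x>0$ be the probability of a symbol $z$ after a history $v$. Because $\mathcal R$ is tight, $vz$ is a prefix of some halting path. The weight of that path is a product of elements of $\mathbb Z[1/N]$, one of which is $x$. By strong equivalence, it is also the weight of a path of $\mathcal M$, and hence a unit. Every factor of a unit is a unit, so $x\in G_N$.

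The positive entries of any reachable next-symbol distribution therefore solve $x_1+\dots+x_k=1$ in $G_N$, for some $k\le|\overline\Sigma_\varepsilon|$. No subsum of positive numbers vanishes. By the unit equation theorem, the set $F$ of reachable next-symbol distributions is finite.

Now build a machine that keeps the hidden state of $\mathcal R$ on its tape. Using deterministic ε-transitions, it computes the next-symbol distribution $\rho\in F$ and enters a state reserved for $\rho$. That state has one transition with label $z$ and weight $\rho(z)$ for each $z$ in the support of $\rho$. The EOS transition enters the final state. After any other transition, the machine updates the hidden state and repeats.

This machine has finitely many states and is Σ-deterministic. Its halting paths correspond bijectively to those of $\mathcal R$, with the same weights and yields. ∎

This proves Theorem 4.1. Both outcomes already occur among finite automata.

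**Example 4.6.** For $\theta\in\{\frac13,\frac14\}$, let $\mathcal A_\theta$ start in state $q_1$ and never output a symbol. From either $q_1$ or $q_2$, it moves to $q_1$, to $q_2$ and to the final state with probability $\theta$ each. With the remaining probability $1-3\theta$, it enters an infinite loop.

This machine has $2^n$ halting paths of length $n+1$, each of weight $\theta^{n+1}$. By Lemma 3.4, a Σ-deterministic machine has only $O(n)$ paths with empty yield and at least that weight. So neither $\mathcal A_{1/3}$ nor $\mathcal A_{1/4}$ is strongly equivalent to a Σ-deterministic machine.

The halting probability of $\mathcal A_\theta$ is $\theta/(1-2\theta)$. By Theorem 4.1, $\mathcal A_{1/4}$ has a strongly equivalent εRLM and $\mathcal A_{1/3}$ has none.

### 4.3 Normalized Outputs

The obstruction in §4.2 disappears if the output layer can divide, as it can in Svete et al. (2024).

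**Proposition 4.7.** *Suppose $\pi(\mathbf x)=\mathbf x/\lVert\mathbf x\rVert_1$ for non-negative $\mathbf x\ne0$. Then every machine has a strongly equivalent εRLM.*

*Proof.* List the halting paths, with weights $w_k$ and yields $y_k$, and put $R_k=1-\sum_{j<k}w_j$. At stage $k$, the controller loads $w_k$ and $R_{k+1}$, which both lie in $\mathbb Z[1/N]$. It gives score $w_k$ to the first symbol of $y_k\mathrm{EOS}$, score $R_{k+1}$ to ε, and score $0$ to the other symbols. This is an offer with probability $w_k/R_k$. On acceptance, it emits the rest of $y_k\mathrm{EOS}$.

Stage $k$ is reached with probability $R_k$, so it contributes one halting path of weight $w_k$. Lemma 2.5 applies because $\pi$ is the identity on the simplex. ∎

## 5 Lower Bounds on Running Time

The simulation of a Σ-deterministic automaton has constant overhead. We now show that the exponential overhead of Proposition 4.4 is optimal up to the constant in the exponent.

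**Proposition 5.1.** *For every $n$, any strong equivalence between $\mathcal A_{1/4}$ and an εRLM sends some path of length $n+1$ to a path of length at least $2^n$. This holds for every projection $\pi$.*

*Proof.* Every halting path of an εRLM with empty yield has the form $\varepsilon^j\mathrm{EOS}$. The $2^n$ paths of length $n+1$ must therefore have images of distinct lengths. ∎

For weak equivalence, a polynomial overhead would collapse complexity classes. Let $\#\mathrm P_1$ be the class of $\#\mathrm P$ functions with unary input (Valiant, 1979). Related barriers for other autoregressive models appear in Lin et al. (2021) and Arnon et al. (2026).

**Proposition 5.2.** *Suppose that every tight machine $\mathcal M$ has a weakly equivalent εRLM $\mathcal R$ and a polynomial $q$ such that, for all $t$,*
$$\Pr[\mathcal R\text{ takes more than }q(t)\text{ steps}]\le\Pr[\mathcal M\text{ takes more than }t\text{ steps}]+2^{-t}.$$
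*Then every $\#\mathrm P_1$ function is computable in polynomial time. In particular, every unary language in $\mathrm{NP}$ is in $\mathrm P$.*

*Proof.* Let $F(n)$ count the strings $x\in\{0,1\}^{m_n-1}$ that a polynomial-time verifier accepts on input $1^n$, where $m_n\ge4$ is a polynomial in $n$. Put $S_n=m_1+\dots+m_n$.

In round $n$, the machine $\mathcal M$ tosses $m_n$ coins. If all are $1$, it starts the next round. If they spell $0x$ for an accepted $x$, it halts with empty output. Otherwise it outputs one symbol and halts. This machine is tight, and
$$p(\varepsilon)=\sum_nF(n)2^{-S_n}.$$
Hence $2^{S_n}p(\varepsilon)=I+\phi$, where $I$ is an integer with $I\equiv F(n)\pmod{2^{m_n}}$ and $0\le\phi\le\frac12\sum_{j\ge0}16^{-j}<\frac34$.

Choose $t\ge S_{n+1}$, polynomial in $n$, such that the first $n+1$ rounds take at most $t$ steps. Then $\mathcal R$ exceeds $q(t)$ steps with probability at most $2\cdot2^{-S_{n+1}}\le2^{-S_n}/8$.

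Let $\alpha$ be the total weight of the paths $\varepsilon^j\mathrm{EOS}$ with $j<q(t)$. The hidden state after $j$ steps has $O(j+1)$ bits, so $\alpha$ is computable in time polynomial in $n$. Since $0\le p(\varepsilon)-\alpha\le2^{-S_n}/8$, we have $I=\lfloor2^{S_n}\alpha+\frac18\rfloor$. Reducing $I$ modulo $2^{m_n}$ gives $F(n)$. ∎

## 6 Open Questions

For tight machines, Theorem 4.1 turns a question about networks into one about automata.

**Question 6.1.** Can the tight machines that are strongly equivalent to Σ-deterministic ones be described directly in terms of their path weights?

Proposition 5.2 gives only a necessary condition for efficient simulation.

**Question 6.2.** Is weak simulation with polynomial overhead equivalent to a standard collapse of complexity classes?

## 7 Discussion and Conclusion

One empty symbol gives a recurrent LM the full expressive power of probabilistic Turing machines. The auxiliary symbols of chain-of-thought simulations are therefore not needed to represent any distribution, although §5 shows that restricting the model to one silent symbol has a cost in time.

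At the level of paths, the answer depends on tightness. For non-tight machines, the determinism hypothesis of Nowak et al. (2023) can be removed with their conclusion unchanged. For tight machines, it is necessary up to strong equivalence.

## Limitations

Our constructions use exact rational arithmetic and unbounded time, and they say nothing about learnability. They do not characterize real-time RNN LMs. Theorem 4.1 concerns sparsemax, and Proposition 4.7 shows that the choice of projection matters. Unlike Theorem 3.2, Proposition 4.4 builds finitely many facts about the machine into the network, such as a positive lower bound on its probability of running forever. We do not claim that these facts can be computed from the machine.

## Ethics Statement

This work is mathematical, and we foresee no ethical concerns arising from it.

## A Proof of Lemma 2.5

Encode a stack $\gamma_1\gamma_2\cdots\gamma_n$, with $\gamma_1$ on top, as $x=\sum_i(2\gamma_i+1)4^{-i}$. Then $f(4x)$ indicates whether the stack is non-empty, and $f(4x-2)$ indicates whether its top is $1$. Pushing $\gamma$ is the map $x\mapsto(x+2\gamma+1)/4$, and popping $\gamma$ is its inverse. So in situation $s$, every stack or register $j$ undergoes an affine update $x_j\mapsto\alpha_{s,j}x_j+\beta_{s,j}$.

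Let $\mathbf r$ be the one-hot embedding. The network has a neuron with constant value $1$ and three further groups of neurons. Each right-hand side below refers to the previous time step.

**Group 0** has a neuron $\sigma_q$ for each state and a neuron $x_j$ for each stack or register:
$$\sigma_q=f\Big(\sum_{s\text{ leading to }q}e_s\Big),\qquad x_j=f\Big(\sum_s(\alpha_{s,j}e_{s,j}+\beta_{s,j}e_s)\Big).$$
It also has neurons $\iota_z$ holding the one-hot encoding of the last symbol drawn.

**Group 1** has copies $\sigma'_q=f(\sigma_q)$, $x'_j=f(x_j)$ and $\iota'_z=f(\iota_z)$. It also has the tests $f(4x_j)$ and $f(4x_j-2)$ for each stack.

**Group 2** identifies the situation. A situation $s$ requires one $\sigma'_q$ and one $\iota'_z$ to equal $1$, and it prescribes the value of each stack test. Let $L_s$ be the sum of $1-v$ over the neurons $v$ required to be $1$, plus the sum of those required to be $0$. The neurons of this group are
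$$e_s=f(1-L_s),\qquad e_{s,j}=f(x'_j-L_s).$$
If Group 1 encodes situation $s$, then $L_s=0$, so $e_s=1$ and $e_{s,j}=x'_j$. If it encodes another situation, or if all $\sigma'_q$ vanish, then $L_s\ge1$, so $e_s=e_{s,j}=0$.

Initialize Group 0 with the starting configuration of the controller, and the other two groups with zeros. Writing $\ell_s(\mathbf x)=\mathbf A_s\mathbf x+\mathbf c_s$, choose $\mathbf E$ so that
$$\mathbf E\mathbf h=\Big(1-\sum_se_s\Big)\mathbf 1_\varepsilon+\sum_s\big(\mathbf A_s(e_{s,j})_j+e_s\mathbf c_s\big),$$
where $j$ ranges over the registers and $\mathbf 1_\varepsilon$ is the one-hot vector of ε.

By induction on $i$, Group 0 holds the configuration after $i$ controller steps at time $3i$, and the neurons $\sigma_q$ vanish at all other times. Hence Group 2 vanishes at times $3i$ and $3i+1$, when the network draws ε with probability $1$. At time $3i+2$, Group 2 encodes the current situation $s$ and the current values, and the network draws from $\pi(\ell_s(\mathbf x))$. At time $3i+3$, Group 0 holds the updated configuration and the symbol just drawn.

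Replacing each controller symbol $z$ by $\varepsilon\varepsilon z$ is therefore a bijection between halting paths that preserves weights and yields. ∎

## B Proof of Proposition 4.4 for a One-letter Alphabet

Let $\Sigma=\{a\}$. We divide the halting paths into bins, each containing a single yield, and reach each bin by one history whose probability equals its capacity. Lemma 4.3 then applies.

We use the Kraft–Chaitin theorem (Chaitin, 1975). Given lengths $l_1,l_2,\dots$ one at a time, with $\sum_k2^{-l_k}\le1$, one can assign binary codewords of those lengths online so that none is a prefix of another. The standard algorithm takes time polynomial in the sum of the lengths seen so far.

**Short yields.** Put $\gamma=1-\sum_np(a^n)>0$. Choose $n_0\ge1$ such that $T=\sum_{n\ge n_0}p(a^n)\le\gamma/64$. For $n<n_0$, choose rationals $b_n>p(a^n)$ such that $B=1-\sum_{n<n_0}b_n\ge\gamma/2$. Then $T\le B/32$.

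The controller begins with a finite opening phase.

- With output $a^n$, where $n<n_0-1$, it offers $a$ once. The offer is declined with probability $b_n/(1-\sum_{j<n}b_j)$, in which case the phase ends.
- With output $a^{n_0-1}$, it offers $a$ up to eight times, and the phase ends at the first acceptance or after the last offer. Offer $j\in\{0,\dots,7\}$ has probability $(B/8)/(b_{n_0-1}+B-jB/8)$.

Enlarge $N$ so that these probabilities, the $b_n$ and $B$ all lie in $G_N$. For each $n<n_0$, the phase produces one history with output $a^n$ and probability $b_n$. There the controller serves the bin of all paths with yield $a^n$, using a fixed positive rational slack of at most $b_n-p(a^n)$. The phase also produces eight histories with output $a^{n_0}$, each of probability $B/8$.

**Packing the long yields.** List the remaining paths in order of length. Put $s_i=B2^{-i-3}$. A path with yield $a^{n_0+i}$ and weight $w$ is placed as follows.

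- If $w>s_i/4$, it gets its own bin. The capacity is the least number $2^js_i>w$ with integer $j\ge0$, and is at most $4w$. The slack is the capacity minus $w$.
- Otherwise it joins the open shared bin for that yield, which is created if there is none. Such a bin has capacity $s_i$ and is closed once its load exceeds $s_i/4$. Its load never exceeds $s_i/2$, so it has slack $s_i/2$.

Every capacity is at most $\max(4T,s_0)=B/8$. Apart from at most one open bin per yield, each capacity is at most four times the load of its bin. The capacities therefore sum to at most
$$4T+\sum_{i\ge0}s_i\le B/8+B/4<B.$$
So a bin for yield $a^{n_0+i}$ has capacity $B2^{-l}$ with $3\le l\le i+3$, and these lengths satisfy $\sum2^{-l}\le1$. When a bin is created, assign it a codeword of length $l$ by the Kraft–Chaitin theorem.

**Reaching a bin.** In each of the eight remaining histories, the controller starts with the three-bit word $v$ naming that history and runs the packing. Whenever an assigned codeword properly extends $v$, it draws ε or $a$ with probability $\frac12$ each and appends the outcome to $v$ as a bit. It stops this process when $v$ is an assigned codeword.

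Because the code is prefix-free, each codeword of length $l$ is reached by exactly one history. Its probability is $(B/8)2^{-(l-3)}=B2^{-l}$, the capacity of the bin. At that point, the controller has emitted at most $n_0+l-3\le n_0+i$ letters. It extends its output to $a^{n_0+i}$ with probability $1$ and serves the bin. Runs that reach no codeword never halt. Every halting path of the machine lies in exactly one bin, so the controller is strongly equivalent to the machine.

**Running time.** A path of length $n$ is listed and packed within $2^{O(n)}$ steps, and the codeword of its bin, if it has one, has length $O(n)$. The capacity and slack of its bin are positive rationals with $O(n)$ bits. Hence $\eta_k\ge2^{-O(n)}$ at every stage of Lemma 4.3 up to the one that serves this path. The bound $2^{O(n)}$ follows as in §4.1, and Lemma 2.5 completes the proof. ∎
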